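# A Universal Theorem on Learning Curves of Infinitely Wide Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*For a noiseless dichotomy machine with $d$ parameters, Amari (1993) obtained the entropic learning curve $d/t$ and conjectured that the classification error obeys a universal law as well. This paper establishes such a law for machines with infinitely many parameters. These are Gaussian fields of noninteger smoothness $s$, and they include infinitely wide ReLU and threshold networks of any depth. For a teacher drawn from the prior, the entropic, Gibbs and Bayes errors are each asymptotic to $c\,d(t)/t$. Here $d(t)$ is an explicit effective number of parameters, and the constant $c$ of each error depends only on $s$ and the input dimension $n$. The law covers both differentiable and fractal decision boundaries. For differentiable ones, the limit of $c$ as $n\to\infty$ is found in closed form.*

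**Keywords**—Learning curve, Generalization error, Entropic error, Infinitely wide network, Gaussian field, Universal theorem.

## 1. INTRODUCTION

Amari (1993) showed that the entropic error of a regular deterministic machine is asymptotically $d/t$ after $t$ examples, so that the architecture matters only through the number $d$ of parameters. He asked for a corresponding law for the probability of misclassification. For the large perceptron, statistical mechanics gives $0.62\,d/t$ for the Gibbs algorithm and $0.44\,d/t$ for the Bayes algorithm (Györgyi & Tishby, 1990; Opper & Haussler, 1991).

These laws give no information when parameters outnumber examples. In the limit of infinite width, the prior of a network becomes a Gaussian field (Neal, 1996; Lee et al., 2018), and several approaches apply. Information theory bounds learning curves by entropies (Haussler, Kearns, & Schapire, 1994; Haussler & Opper, 1997). Minimax theory gives the exponent $s/(s+n-1)$ for boundaries of smoothness $s$ in $n$ dimensions (Korostelev & Tsybakov, 1993; see Petersen & Voigtlaender, 2021, for noiseless classification). Reiß and Schmidt-Hieber (2017) bound the contraction rate of Gaussian priors in a Poisson boundary model. Exponents for kernel classifiers have been derived by scaling arguments (Paccolat, Spigler, & Wyart, 2020) and under a Gaussian assumption on the features (Cui et al., 2022).

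All of these results concern orders of magnitude. To our knowledge, it was not known whether the learning curve has an asymptotic coefficient, or how such a coefficient would depend on the machine. We prove that it exists and is a universal constant times an explicit integral. The result holds for the classification errors as well as the entropic error, and so it also determines the smallest average error that any algorithm can achieve.

## 2. MAIN RESULT

Signals lie on a smooth manifold of dimension $n\ge2$, for example $\mathbf R^n$. They are drawn independently from a density that is bounded, compactly supported and almost everywhere continuous. A machine is a centered Gaussian field $f$ with covariance $K(x,x')$, and its output is $y(x)=\operatorname{sign}f(x)$. The teacher is drawn from this prior.

Given examples $\Xi_t=\{(x_i,y(x_i))\}_{i\le t}$ and a new signal $x$, put
$$P_t=\operatorname{Prob}\{y(x)=1\mid \Xi_t,x\},\qquad \langle e_\psi(t)\rangle=E\,\psi(P_t).$$
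We consider three functions $\psi$:

- $\psi(u)=-u\log u-(1-u)\log(1-u)$ gives the entropic error $\langle e^*(t)\rangle$.
- $\psi(u)=2u(1-u)$ gives the error $\langle e(t)\rangle$ of the Gibbs algorithm, which draws a machine from the prior conditioned to fit $\Xi_t$.
- $\psi(u)=\min(u,1-u)$ gives the Bayes error $\langle e^B(t)\rangle$.

Let $s>0$ be a noninteger and $q=\lfloor s\rfloor$. We call the machine *regular of order $s$* if it satisfies three conditions.

**(R1)** It has an output bias: $f=f_0+b$, where $b$ is a nondegenerate Gaussian variable independent of $f_0$.

**(R2)** $K$ is smooth off the diagonal. There are a smooth Riemannian metric $G$ and $\epsilon_0>0$ such that, in local coordinates,
$$K(x,x')=K_0(x,x')+(-1)^{q+1}|x'-x|_{G(x)}^{2s}+K_1(x,x').$$
Here $K_0$ is smooth, and each derivative of $K_1$ of order $j\ge0$ is $O(|x-x'|^{2s+\epsilon_0-j})$, locally uniformly.

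**(R3)** At each point, the derivatives of $f$ of orders $0,\dots,q$ have a nondegenerate joint law.

Let $p$ be the signal density with respect to the volume $dV$ of $G$, and measure gradients in $G$. Put
$$\sigma=\min(s,1),\qquad D=n-\sigma,\qquad \gamma=\frac{D}{D+s}.$$
The number $D$ plays the role of the dimension of the decision boundary. We define the *effective number of parameters* by
$$d(t)=t^\gamma\int\frac{p(x)^\gamma\,w(x)}{\sqrt{2\pi K(x,x)}}\,dV(x),\qquad
w(x)=\begin{cases}1,&s<1,\\ E\big[\,|\nabla f(x)|^{1-\gamma}\mid f(x)=0\big],&s>1.\end{cases}\tag{2.1}$$
For $s>1$, the Kac–Rice formula rewrites this as $d(t)=E\int_{\{f=0\}}(tp/|\nabla f|)^\gamma dS$.

### 2.1. Universal Theorem

**THEOREM 1.** *For each of the three errors there is a constant $c_\psi(n,s)\in(0,\infty)$ such that, for every regular machine of order $s$ and every signal density as above,*
$$\langle e_\psi(t)\rangle\sim c_\psi(n,s)\,\frac{d(t)}{t}\qquad(t\to\infty).$$

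In particular, the limiting ratios of the three errors depend only on $n$ and $s$.

**THEOREM 2.** *Let $s>1$, and let $\Phi$ be the standard normal distribution function. Then*
$$\lim_{n\to\infty}c_\psi(n,s)=v_s\int_{-\infty}^\infty\psi(\Phi(u))\,du,\qquad v_s^2=\frac{(e/\pi)^s}{|\Gamma(1-s)|}.$$

For $s=3/2$, the entropic, Gibbs and Bayes limits are approximately $0.861$, $0.538$ and $0.380$.

### 2.2. Neural Networks

Let the signals lie on an $n$-dimensional submanifold of a unit sphere. Consider a fully connected network with $l$ infinitely wide hidden layers and Gaussian weights and biases, with positive variances in every layer. Its covariance is proportional to $1-u_{l+1}$, where
$$u_1=\tfrac12a_0|x-x'|^2,\qquad u_{j+1}=a_j\Psi(u_j),\qquad 0<a_j<1$$
(Cho & Saul, 2009; Lee et al., 2018). Writing $\vartheta=\arccos(1-u)$, we have $\Psi(u)=2\vartheta/\pi$ for threshold units and $\Psi(u)=u-(\sin\vartheta-\vartheta\cos\vartheta)/\pi$ for ReLU units.

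Both functions are analytic on $(0,2)$ and are analytic in $\sqrt u$ near $0$. Normalize $K(x,x)=1$. By induction on $l$, $K$ has the following convergent expansions, in powers of $|x-x'|$ and $|x-x'|^{2s}$ respectively, with all $k_i>0$:
$$\begin{aligned}\text{ReLU:}\quad&K=1-\tfrac12k_1|x-x'|^2+k_2|x-x'|^3+\cdots,&&s=3/2;\\ \text{threshold:}\quad&K=1-k_3|x-x'|^{2s}+\cdots,&&s=2^{-l}.\end{aligned}$$
Conditions (R1)–(R3) follow, with $G$ a constant multiple of the induced metric.

Let $p_0$ be the signal density in the induced metric, and let $Z$ be standard normal in $\mathbf R^n$. Theorem 1 gives
$$\begin{aligned}\text{ReLU:}\quad&\langle e_\psi(t)\rangle\sim \frac{c_\psi(n,\frac32)}{\sqrt{2\pi}}\,k_1^{(1-\gamma)/2}k_2^{\gamma/2}\,E|Z|^{1-\gamma}\Big(\int p_0^\gamma\Big)\,t^{-3/(2n+1)},\\
\text{threshold:}\quad&\langle e_\psi(t)\rangle\sim \frac{c_\psi(n,s)}{\sqrt{2\pi}}\,k_3^{1/2}\Big(\int p_0^{1-s/n}\Big)\,t^{-s/n}.\end{aligned}$$

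A Matérn field of order $s$ on $\mathbf R^n$ with an added bias is also regular. Thus regular machines exist for every $n$ and $s$.

## 3. FUNDAMENTAL CONCEPTS AND A SKETCH OF PROOF

### 3.1. Risk and Side Information

For information $\mathcal F$, always understood to include the new signal $x$, write
$$\mathcal R(\mathcal F)=E\,\psi(\operatorname{Prob}\{y(x)=1\mid\mathcal F\}).$$
A star marks the entropic case. By concavity, additional information never increases $\mathcal R$. We also have $\min(u,1-u)\le\psi(u)\le\psi^*(u)$ and $|\psi(u)-\psi(u')|\le2|u-u'|^{1/2}$.

**LEMMA 1.** *(a) If $\mathcal F\subset\mathcal F'$ and $\Delta=\mathcal R^*(\mathcal F)-\mathcal R^*(\mathcal F')$, then*
$$\mathcal R(\mathcal F)-\mathcal R(\mathcal F')\le4\sqrt{\Delta\,\mathcal R^*(\mathcal F)}.$$

*(b) Let $\Theta$ have conditional law $\nu$ given some information that includes $\mathcal F$ and $y(x)$. Let $\nu_0$ be an $\mathcal F$-measurable law, and let $\mathcal E\in\mathcal F$. Then*
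$$\mathcal R(\mathcal F)-\mathcal R(\mathcal F,\Theta)\le3\sqrt{\operatorname{Prob}(\mathcal E)\,E[1_{\mathcal E}\|\nu-\nu_0\|_{TV}]}+E\big[1_{\mathcal E^c}\,\psi^*(\operatorname{Prob}\{y(x)=1\mid\mathcal F\})\big].$$

*Proof.* (a) The entropic case is immediate. Let $u$ and $u'$ be the probabilities, given $\mathcal F$ and $\mathcal F'$, of the label that is less likely given $\mathcal F$. Since $\Delta$ is the mean Kullback divergence between the two predictions, $E(\sqrt u-\sqrt{u'})^2\le\Delta$. Also $Eu'=Eu\le\mathcal R^*(\mathcal F)$. The Cauchy–Schwarz inequality gives $E|u-u'|\le2\sqrt{\Delta\mathcal R^*(\mathcal F)}$, and the other two functions $\psi$ are 2-Lipschitz.

(b) Let $P$ and $P'$ be the two predictive probabilities. Then
$$E[1_{\mathcal E}|P'-P|]=E\big[1_{\mathcal E}\operatorname{sign}(P'-P)\,(1_{\{y=1\}}-P)\big].$$
The right side would vanish if the argument $\Theta$ of $P'$ were drawn from $\nu_0$. It is therefore at most $2E[1_{\mathcal E}\|\nu-\nu_0\|_{TV}]$. Now use the Hölder bound on $\psi$ and Cauchy–Schwarz. ∎

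### 3.2. The Tangent Problem

Let $m=n$ if $s<1$, and $m=n-1$ if $s>1$. Write $J_x$ for the operation of taking the Taylor polynomial of degree $q$ at $x$. Let $U$ be the centered Gaussian field on $\mathbf R^m$ whose covariance is obtained from $(-1)^{q+1}|z-z'|^{2s}$ by applying $1-J_0$ in each variable.

This is the self-similar intrinsic field of Matheron (1973). It is the integral of $(1-J_0)e^{i\zeta\cdot z}$ against Gaussian noise with spectral measure
$$\mu(d\zeta)=\frac{4^s\,\Gamma(s+m/2)}{\pi^{m/2}\,|\Gamma(-s)|}\,|\zeta|^{-2s-m}\,d\zeta.\tag{3.1}$$
Both $\varepsilon^{-s}U(\varepsilon\,\cdot)$ and $(U-J_zU)(z+\cdot)$ have the law of $U$.

A *standard polynomial* is one of degree $q$ with independent standard normal coefficients. Let $\xi$ be such a polynomial, independent of $U$, and put $V=U+\kappa\xi$ with $\kappa>0$. For a known number $\beta$, the learner receives a Poisson process $(z_i,\tau_i)$ on $\mathbf R^m\times\mathbf R$ with intensity
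$$a\,dz\,\delta_\beta(d\tau)\quad(s<1),\qquad a\,dz\,d\tau\quad(s>1),$$
together with the labels $\operatorname{sign}(\tau_i+V(z_i))$. The task is to predict $\operatorname{sign}(\beta+V(0))$. Let $C_\psi(a,\kappa)$ be the integral of the risk over $\beta\in\mathbf R$.

Adding an independent polynomial to $V$ cannot decrease this integral, because revealing that polynomial and shifting $\beta$ and the $\tau_i$ restores the original problem. Hence $C_\psi$ is nondecreasing in $\kappa$, and we define
$$c_\psi(n,s)=\lim_{\kappa\to\infty}C_\psi(1,\kappa).$$
For the same reason, the limit is unchanged if $\xi$ is replaced by any nondegenerate centered Gaussian polynomial of degree $q$. Rescale $z$ by $\varepsilon$, and $\beta,\tau$ by $\varepsilon^s$, where $a\varepsilon^{D+s}=1$. This gives
$$\lim_{\kappa\to\infty}C_\psi(a,\kappa)=a^{\gamma-1}c_\psi.\tag{3.2}$$

To see that $c_\psi>0$, take a smooth function $0\le g\le1$ that equals 1 near the origin and is supported in a ball of unit volume. By (3.1), $g-1$ lies in the Cameron–Martin space of $U$, so $g$ lies in that of $V$. Thus the laws of $V$ and $V+g$ have total variation distance $1-\epsilon$ for some $\epsilon>0$.

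For $a=1$, the two fields give identical data with probability at least $1/e$. They give different test labels for a unit interval of $\beta$. Any rule therefore has integrated error at least $1/(2e)$ on one of the two. The set of fields on which this happens has probability at least $\epsilon/2$, so $c_\psi\ge\epsilon/(4e)$. Finiteness of $c_\psi$ will follow in Section 4.4.

### 3.3. Sketch

Put
$$h=t^{-1/(D+s)},\qquad N=h^{-D}=th^s.$$
The labels carry at most a constant times $N$ nats. A description of the teacher near its boundary at resolution $Lh$ costs only $O(NL^{-D})$ nats. For large $L$ it can therefore be given to the learner almost for free.

The main step shows that, given this description, the entropy of the labels is almost additive over cubes of side $Lh$. The deficit in additivity is a sum of Kullback divergences between local and global predictions. By Lemma 1, prediction is then almost local for all three errors at once. The local problem converges to the tangent problem, and (3.2) produces (2.1).

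Three ingredients are borrowed. The multiscale description goes back to Kolmogorov and Tikhomirov (1959). Decorrelation by vanishing moments is familiar from wavelet analysis (Tewfik & Kim, 1992). The passage from a local constant to an integral of a power of $p$ parallels Zador's (1982) theorem on quantization.

## 4. PROOF OF THE THEOREMS

Cover the support of $p$ by finitely many disjoint pieces with null boundaries, each relatively compact in a chart. In each chart, use nested dyadic grids whose sides $\rho$ are of the form $2^jh$ and are bounded by a small constant. We keep only the cubes that meet the corresponding piece, and each signal is assigned to cubes of its own piece.

Constants $C$ may depend on the machine and on $p$. Any further dependence is shown by subscripts. Entropy is denoted by $H$.

### 4.1. Describing the Boundary

**LEMMA 2.** *Put $U_{x,\rho}(z)=\rho^{-s}(f-J_xf)(x+\rho z)$ and $\theta=(s-q)/2$. On any fixed ball, the $C^{q,\theta}$ norm of $U_{x,\rho}$ has Gaussian tails, uniformly in $x$ and small $\rho$. As $\rho\to0$, this field converges in law to the $n$-dimensional field $U$ in $G(x)$-orthonormal coordinates. Its covariance with each derivative of $f$ at $x$ of order at most $q$ tends uniformly to zero.*

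*Proof.* By (R2), increments of the $q$-th derivatives of $U_{x,\rho}$ have variance at most $C|z-z'|^{2(s-q)}$. The theorems of Kolmogorov and Fernique give the tail bound and tightness.

In the covariance of $U_{x,\rho}$, the term $K_0$ contributes $O(\rho^{2q+2-2s})$ and $K_1$ contributes $O(\rho^{\epsilon_0})$. The remaining term converges to the covariance of $U$. The covariances in the last assertion are $O(\rho^{q+1-s}+\rho^{s-q})$. ∎

Let $Q$ be a cube with center $x_Q$ and side $\rho$. Define $\omega_Q$ as the sum of 1, the above norm of $U_{x_Q,\rho}$ on the unit cube, and the suprema on $Q$ of the derivatives of $f$ of orders $1,\dots,q$. It has uniform Gaussian tails and depends only on $f_0$.

Round $J_{x_Q}f$ to a polynomial $\hat f_Q$ for which $z\mapsto\rho^{-s}\hat f_Q(x_Q+\rho z)$ has integer coefficients. Then
$$|f(x)-\hat f_Q(x)|\le C\rho^s\omega_Q\qquad(x\in Q).\tag{4.1}$$
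The same bound holds for the coefficients of $J_xf-\hat f_Q$ in the variable $z$.

Call $Q$ *active* if $\inf_Q|f|\le\rho^\sigma$. Its *description* $S_Q$ records whether it is active. It also records $\hat f_Q$ if $Q$ is active, and the sign of $f$ on $Q$ otherwise. Let $S^\rho$ list the descriptions of all cubes of side $\rho$.

We call a random variable $W$ *free* if $(f_0,W)$ is independent of $b$. Since $b$ has a bounded density, for free $W$ and $\phi\ge0$ we have
$$E\,\phi(f(x),W)\le C\,E\int\phi(u,W)\,du.\tag{4.2}$$
An active cube has $|f(x_Q)|\le C\rho^\sigma\omega_Q$, so
$$E[1_{\{Q\text{ active}\}}\,\omega_Q]\le C\rho^\sigma.\tag{4.3}$$

**LEMMA 3.** *(a) If $Q$ has side $\rho$ and parent $Q'$, then $H(S_Q\mid S_{Q'})\le C\rho^\sigma$. Consequently $H(S^\rho)\le C\rho^{-D}$.*

*(b) Suppose that $|f(x)-F|\le\rho^sW$, where $(W,W')$ is free, $W$ has Gaussian tails and $W'\ge0$. Then, for $T\ge0$,*
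$$E\big[1_{\{|F|\ge T\rho^s\}}\log(1+e^{-y(x)F/\rho^s})\big]\le Ce^{-T/2}\rho^s,$$
$$E\big[1_{\{|F|<T\rho^s\}}W'\big]\le C(1+T)\rho^s\|W'\|_2,$$
*where $C$ also depends on the tail bound for $W$.*

*(c) For $x\in Q$ we have $H(y(x)\mid S_Q)\le C\rho^s$. For $i\ge t/2$ we have $\mathcal R^*(\Xi_i)\le Ch^s$.*

*Proof.* (a) If $Q'$ is inactive, $S_{Q'}$ determines $S_Q$. Otherwise, the integer coefficients of $\hat f_Q$ are within $C\omega_{Q'}$ of numbers determined by $\hat f_{Q'}$. An integer $u$ can be coded with length $C\log(2+|u|)$, so (4.3) gives the first claim. Summing over the $O(\rho^{-n})$ cubes and then over scales gives the second, since the coarsest scale has bounded entropy.

(b) The logarithm is at most $\exp(W-|f(x)|/\rho^s)$, and on the first event $|f(x)|/\rho^s\ge T-W$. On the second event, $|f(x)|\le(T+W)\rho^s$. Apply (4.2) in both cases.

(c) Conditional entropy is at most the logarithmic loss of any predictor. The first claim follows from (b) with $F=\hat f_Q$ and $T=0$. By monotonicity and the chain rule, $(i+1)\mathcal R^*(\Xi_i)$ is at most the entropy of $i+1$ labels given their signals. This entropy is at most $H(S^h)+C(i+1)h^s$. ∎

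### 4.2. Near-Additivity of Entropy

Let $\ell$ be a large power of two, and put $L=\ell^{2n+1}$ and $r=Lh$. Cubes of side $r$ are called *blocks*. Take $t'\le2t$ examples. Write $X$ for their signals, $Y$ for their labels, and $Y_B$ for the labels in block $B$.

**LEMMA 4.** *For each large $\ell$ and all sufficiently large $t$,*
$$\sum_BH(Y_B\mid X,S_B)\le H(Y\mid X)+CN\frac{\log\ell}{\ell}.$$

*Proof.* If $B$ lies in the interior of its piece, obtain its *core* by removing a layer of width $r/\ell$ along its faces. Otherwise its core is empty. The rest of $B$ is its *margin*. For large $t$, the margins have total volume at most $C/\ell$.

*Step 1: the margins.* Given $S_B$, describe all subcubes of $B$ down to side $r/\ell$, and continue inside the margin down to side $h$. By Lemma 3(a) and $D\ge1$, the cost summed over blocks is at most
$$C(r/\ell)^{-D}+CN/\ell\le CN/\ell.$$
The expected number of signals in the margins is at most $Ct/\ell$. Each of their labels costs a further $Ch^s$, by Lemma 3(c). Hence
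$$\sum_BH(Y_B^{\rm margin}\mid X,S_B)\le CN/\ell.\tag{4.4}$$

*Step 2: surrogate labels.* Fix integers
$$A\ge(2s+2)/\theta,\qquad k>(2n+1)(An+2s+1),$$
and put $\delta=L^{-s-1}$. Let $\Pi$ be the $L^2$ projection onto polynomials of degree less than $k$ on each cube of side $r/\ell^2$. It is bounded in the supremum norm. Put $g=h^{-s}(f-\Pi f)$.

For active $B$, round the coefficients of $h^{-s}\Pi f$ to obtain a piecewise polynomial $F_B$ within $\delta$ of it on $B$. There are $O(\ell^{2n})$ coefficients. By (4.1), each is within $CL^s\omega_B$ of the corresponding coefficient of $h^{-s}\hat f_B$. Thus (4.3) gives
$$\sum_BH(F_B\mid S_B)\le Cr^{-D}\ell^{2n}\log L\le CN\frac{\log\ell}\ell.\tag{4.5}$$

Divide the cores into cubes $I$ of side $rL^{-A}$, with centers $x_I$. Set
$$Z_I=g(x_I)+\delta\xi_I,$$
where the $\xi_I$ are new independent standard normal variables. For a signal $x\in I$ in the core of an active block $B$, define the surrogate label
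$$\tilde y=\operatorname{sign}(F_B(x)+Z_I).$$

In the rescaled coordinates of $B$ we have $g=L^s(1-\Pi)U_{x_B,r}$. The oscillation of $g$ on $I$ is therefore at most $CL^s\ell^2L^{-A\theta}\omega_B\le C\delta\omega_B$. With $W=\omega_B+|\xi_I|$, a mismatch $\tilde y\ne y(x)$ implies
$$|f(x)|\le C\delta h^sW,\qquad|\hat f_B(x)|\le Cr^sW.$$

Code the mismatch indicator by assigning probability $\delta\exp(-|\hat f_B(x)|/r^s)$ to a mismatch. By (4.2), the expected length is at most $C\delta(r^s+h^s\log L)\le Ch^s/L$. If $M_B$ lists the mismatch indicators in $B$, we obtain
$$\sum_BH(M_B\mid X,S_B)\le CN/L.\tag{4.6}$$
For inactive blocks, $F_B$, $M_B$ and the list $\tilde Y_B$ of surrogate labels are empty.

*Step 3: decorrelation.* Points in the cores of different blocks are at a distance $\varrho\ge r/(C\ell)$. Since $1-\Pi$ annihilates polynomials of degree less than $k$, Taylor's formula in each variable and (R2) give
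$$|\operatorname{Cov}(g(x),g(x'))|\le Ch^{-2s}(r/\ell^2)^{2k}\varrho^{2s-2k}.$$
Each block has at most $L^{An}$ cubes $I$. At most $C(1+u)^n$ blocks lie within distance $ur$ of a point, and $2k-2s>n$. Hence, in any row of the covariance matrix of $Z$, the entries belonging to other blocks have absolute sum at most
$$\varepsilon=CL^{2s+An}\ell^{-2k}.$$
By the choice of $k$, we have $L^{An}\varepsilon/\delta^2\le1$ for large $\ell$.

Fix a deterministic family $\mathcal B$ of blocks. Let $\Sigma\ge\delta^2\mathrm{Id}$ be the covariance of $Z$ on these blocks, and let $\Sigma'$ be its block diagonal part plus $\varepsilon\,\mathrm{Id}$. Then
$$\Sigma\le\Sigma'\le\Sigma+2\varepsilon\,\mathrm{Id}\le(1+2\varepsilon/\delta^2)\Sigma.$$
Comparing exponents and determinants shows that the centered Gaussian density with covariance $\Sigma$ is everywhere at most $e^{|\mathcal B|}$ times the one with covariance $\Sigma'$.

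Under $\Sigma'$ the blocks are independent, and the law in each block does not depend on $\mathcal B$. Let $P_B(\cdot\mid X,F_B)$ be the resulting law of the surrogate labels in $B$, with $F_B$ treated as a fixed function.

*Step 4: comparison.* Fix $X$ and a possible value of $(S^r,F,\tilde Y)$, where $F=(F_B)$ and $\tilde Y=(\tilde Y_B)$. Let $\mathcal B$ be its family of active blocks. The event that this value occurs is contained in the event that $Z$ satisfies the corresponding sign constraints. These constraints are now deterministic and separate over blocks. By Step 3, the probability of the value is at most
$$e^{|\mathcal B|}\prod_{B\in\mathcal B}P_B(\tilde Y_B\mid X,F_B).$$
Take negative logarithms and average. Cross-entropy is at least entropy, and $E|\mathcal B|\le Cr^{-D}$, so
$$\sum_BH(\tilde Y_B\mid X,S_B,F_B)\le H(S^r,F,\tilde Y\mid X)+Cr^{-D}.\tag{4.7}$$

Given $X$, the list $\tilde Y$ is determined by $Y$, $S^r$ and the $M_B$. By Lemma 3(a), (4.5) and (4.6), the right side of (4.7) is at most $H(Y\mid X)+CN(\log\ell)/\ell$.

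Conversely, given $X$ and $S_B$, the list $Y_B$ is determined by $Y_B^{\rm margin}$, $M_B$ and $\tilde Y_B$. By (4.4)–(4.6), the left side of (4.7) is at least $\sum_BH(Y_B\mid X,S_B)-CN(\log\ell)/\ell$. ∎

### 4.3. The Local Limit

For the new signal $x$, let $\Xi^R_{\lambda t}$ consist of those among the first $\lfloor\lambda t\rfloor$ examples that lie within chart distance $Rh$ of $x$, together with their indices. With an independent standard polynomial $\xi$, define the *hint*
$$\Theta_x(x+hz)=(J_xf)(x+hz)-h^s\kappa\xi(z).$$

**LEMMA 5.** *The limit $\Lambda(\lambda,R,\kappa)=\lim_{t\to\infty}h^{-s}\mathcal R(\Xi^R_{\lambda t},\Theta_x)$ exists, and*
$$\lim_{\kappa\to\infty}\lim_{R\to\infty}\Lambda(\lambda,R,\kappa)=\lambda^{\gamma-1}c_\psi\,d(1).$$

*Proof.* Fix a point $x$ at which $p$ is positive and continuous. With $V_h=U_{x,h}+\kappa\xi$, we have
$$f(x+hz)=\Theta_x(x+hz)+h^sV_h(z).$$
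Write the derivatives of the polynomial $\Theta_x$ at $x$ as $(h^s\beta,j)$, where $j$ collects those of positive order. By (R3), their density converges to the density $\varphi_x$ of the corresponding derivatives of $f$, under a uniform Gaussian bound.

By Lemma 2, the covariances of these derivatives with $V_h$ tend to zero. The added noise contributes only $O_\kappa(h^{s-q})$ to them. Hence, for fixed $(\beta,j)$, the conditional law of $V_h$ converges to that of $U+\kappa\xi$, in the uniform topology on the ball.

Put $z_i=(x_i-x)/h$ and $\tau_i=h^{-s}\Theta_x(x_i)$. The labels are $\operatorname{sign}(\tau_i+V_h(z_i))$, and the test label is $\operatorname{sign}(\beta+V_h(0))$. In $G(x)$-orthonormal coordinates there are two cases.

- If $s<1$, then $\tau_i=\beta$ and $th^n=1$. The points converge to the Poisson process of Section 3.2 with $a=\lambda p(x)$.
- If $s>1$, let $v$ be the gradient entry of $j$, which is almost surely nonzero. Then $\tau_i=\beta+h^{1-s}(v\cdot z_i+O(h))$ and $th^{n+s-1}=1$. On bounded ranges of $\tau$, the points converge to the Poisson process on $v^\perp\times\mathbf R$ with $a=\lambda p(x)/|v|$.

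In both cases the process is restricted to the ball.

Points with $|\tau_i|>T$ have label $\operatorname{sign}\tau_i$ unless $\sup|V_h|>T$. By Lemma 1(b), discarding them has an effect that vanishes as $T\to\infty$, uniformly in small $h$. Finitely many points remain. The joint law of their labels and the test label converges, because the limiting field has no atoms at any point. The risk is a continuous function of this joint law, so it converges too.

Now integrate over $x$, $j$ and $\beta$. The change of variable to $\beta$ gives the factor $h^s$. Dominated convergence applies on $|\beta|<T$. The rest contributes at most $C_\kappa e^{-T/2}h^s$, by Lemma 3(b) with $F=\Theta_x(x)$. Thus $\Lambda$ exists.

As $R\to\infty$, martingale convergence and domination by the risk without data give the tangent problem with all its data. As $\kappa\to\infty$, monotone convergence and (3.2) give
$$c_\psi\int p(x)\int a^{\gamma-1}\varphi_x(0,j)\,dj\,dV(x)=\lambda^{\gamma-1}c_\psi\,d(1).$$
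For $s<1$ there is no integral over $j$. ∎

### 4.4. Proof of Theorem 1

Fix $0<\eta<1/2$, and let $B$ be the block of the new signal $x$. Since $d(t)/t=h^sd(1)$, we must show that $h^{-s}\mathcal R(\Xi_t)\to c_\psi d(1)$. Below, $T\ge1$.

*Upper bound.* The chain rule gives
$$\sum_{i\le t}\big[\mathcal R^*(\Xi_i)-\mathcal R^*(\Xi_i,S^r)\big]\le H(S^r)\le CN/L.$$
The terms are nonnegative, so one with $(1-\eta)t\le i\le t$ is at most $Ch^s/(\eta L)$. Lemmas 1(a) and 3(c), with monotonicity, yield
$$\mathcal R(\Xi_t)\le\mathcal R(\Xi_{\lfloor(1-\eta)t\rfloor},S^r)+Ch^s(\eta L)^{-1/2}.$$

Next we add the hint $\Theta_x$, using Lemma 1(b) with
$$\mathcal E=\{B\text{ is active and }|\hat f_B(x)|<Tr^s\}.$$
Let $\nu_0$ be the law of the hint with $J_xf$ replaced by $\hat f_B$. By (4.1), $\|\nu-\nu_0\|_{TV}\le CL^s\omega_B/\kappa$. By Lemma 3(b), the hint lowers the risk by at most $C_Lh^s(T\kappa^{-1/2}+e^{-T/2})$.

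Discarding $S^r$ and the distant examples can only raise the risk. Therefore
$$\limsup_{t\to\infty} h^{-s}\mathcal R(\Xi_t)\le\Lambda(1-\eta,R,\kappa)+C_L(T\kappa^{-1/2}+e^{-T/2})+C(\eta L)^{-1/2}.$$
Let $R,\kappa,T,L$ tend to infinity in this order, and then let $\eta\to0$. The bound becomes $c_\psi d(1)$.

*Lower bound.* For every block, form $\Theta_B$ from $S_B$ as follows. If the block is active, add to $\hat f_B$ an independent standard polynomial in its rescaled coordinates, multiplied by $Lr^s$. Otherwise leave $S_B$ unchanged. Let $\Theta$ list all the $\Theta_B$.

By (4.3), $H(S_B\mid\Theta_B)\le Cr^\sigma\log L$. Since $\Theta$ is a randomized function of $S^r$, we also have $H(Y\mid X)\le H(Y\mid X,\Theta)+H(S^r)$. With $t'=\lfloor(1+\eta)t\rfloor$, Lemma 4 gives
$$\sum_BH(Y_B\mid X,\Theta_B)-H(Y\mid X,\Theta)\le CN\frac{\log\ell}\ell.$$
Let $\Xi_i|_B$ be the part of $\Xi_i$ in the block of $x$. By the chain rule, the left side equals
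$$\sum_{i<t'}\big[\mathcal R^*(\Xi_i|_B,\Theta_B)-\mathcal R^*(\Xi_i,\Theta)\big].$$
These terms are again nonnegative. Apply Lemmas 1(a) and 3(c) to the smallest one with $i\ge t$. For $R=\sqrt n\,L$, the ball of radius $Rh$ about $x$ contains $B$. Hence, for large $\ell$,
$$\mathcal R(\Xi_t)\ge\mathcal R(\Xi^R_{(1+\eta)t},\Theta_x,\Theta_B)-Ch^s\Big(\frac{\log\ell}{\eta\ell}\Big)^{1/2}.$$

We remove $\Theta_B$ by Lemma 1(b), with $\mathcal E=\{|\Theta_x(x)|<Th^s\}$. Let $\nu_0$ be the law that $\Theta_B$ would have if $B$ were active and $\hat f_B$ were equal to $\Theta_x$. If $B$ is inactive, then $|f(x)|>L^\sigma h^s$. Thus, on $\mathcal E$,
$$\|\nu-\nu_0\|_{TV}\le W':=\frac{C(\omega_B+\kappa|\xi|)}{L}+1_{\{\kappa|\xi(0)|>L^\sigma-T\}},$$
where $|\xi|$ is the norm of the coefficient vector. By Lemma 3(b), removing $\Theta_B$ raises the risk by at most
$$C_\kappa h^s\big(T\|W'\|_2^{1/2}+e^{-T/2}\big).$$
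Moreover, $\|W'\|_2\to0$ as $\ell\to\infty$, uniformly in $x$ and $t$.

Let $t,\ell,T,\kappa$ tend to infinity in this order, and then let $\eta\to0$. Lemma 5 gives
$$\liminf_{t\to\infty} h^{-s}\mathcal R(\Xi_t)\ge c_\psi d(1).$$
Since $d(1)>0$, Lemma 3(c) also shows that $c_\psi<\infty$. ∎

### 4.5. Proof of Theorem 2

Here $m=n-1\to\infty$ and $\gamma\to1$. If $F$ is the posterior distribution function of $V(0)$ in the tangent problem, then $C_\psi=E\int\psi(F(u))\,du$. In the Bayes case, this is the mean absolute error of the posterior median.

Let $k_m$ be the radius of a ball of volume $(2\pi)^m$ in $\mathbf R^m$. Stirling's formula gives $k_m^2\sim2\pi m/e$. By (3.1), for fixed $\alpha>0$,
$$\mu\{|\zeta|>\alpha k_m\}=\frac{4^s\,\Gamma(s+m/2)}{\Gamma(m/2)\,|\Gamma(1-s)|}(\alpha k_m)^{-2s}\longrightarrow\alpha^{-2s}v_s^2.\tag{4.8}$$
We show that the frequencies below $k_m$ are learned and those above it are not.

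*Lower bound.* Let $\alpha>1$, and let $W$ be the stationary Gaussian field whose spectral measure is the restriction of $\mu$ to $|\zeta|>\alpha k_m$. We can write
$$V=W+U'+(\kappa\xi-J_0W),$$
with $U'$ independent of $W$ and $\xi$. Reveal $U'$ and $\kappa\xi-J_0W$, and absorb them into $\beta$ and the $\tau_i$. The revealed polynomial becomes useless as $\kappa\to\infty$, by Lemma 1(b) for each $\beta$ and dominated convergence. Hence
$$c_\psi\ge E\int\psi(F_W(u))\,du,$$
where $F_W$ is the posterior distribution function of $W(0)$ given the points and the labels $\operatorname{sign}(\tau_i+W(z_i))$.

Consider the data above a box $\Omega\subset\mathbf R^m$. Their mutual information with $W$ is at most the expected sum of the entropies of the individual labels. By (4.8), this is at most $C_s|\Omega|$. The covariance operator of $W$ on $L^2(\Omega)$ has norm at most $(2\pi)^m$ times the supremum of its spectral density, which is
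$$\varepsilon_m=\frac{2s}m\,\alpha^{-m}\operatorname{Var}W(0)\longrightarrow0.$$

We use Talagrand's (1996) inequality. If a Gaussian measure on a Hilbert space has covariance norm at most $\varepsilon$, then its squared 2-Wasserstein distance from any probability measure is at most $2\varepsilon$ times the relative entropy of that measure with respect to it.

It follows that the expected squared Wasserstein distance between the posterior and prior laws of $W(z)$, averaged over $z\in\Omega$, is at most $2C_s\varepsilon_m$. By convexity, this expectation can only decrease if we keep just the data above a ball of radius $R$ about $z$ contained in $\Omega$. Let $\Omega$ increase to $\mathbf R^m$, use stationarity, and then let $R\to\infty$. By lower semicontinuity, the same bound holds for $F_W$.

Thus, as $m\to\infty$, $F_W$ converges in probability to the centered normal law with standard deviation $\alpha^{-s}v_s$. Fatou's lemma and $\alpha\downarrow1$ give the lower bound.

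*Upper bound.* Write $c^B<\infty$ for the Bayes constant. We first show that, for unit intensity and every $\kappa$ and $z$, the posterior median $\hat V(z)$ satisfies
$$E|V(z)-\hat V(z)|\le c^B.\tag{4.9}$$

Let $\xi'$ be an independent standard polynomial. By shifting the $\tau_i$, the learner can simulate data from $V(z+\cdot)+\kappa'\xi'$. The field $V(z+\cdot)$ is a copy of $U$ plus a polynomial of degree at most $q$. Hence, as $\kappa'\to\infty$, the law of the simulated field is within $o(1)$ in total variation of that of $U+\kappa'\xi'$.

Apply the median rule of the latter problem and subtract $\kappa'\xi'(0)$. This estimates $V(z)$ with risk at most $c^B+o(1)$ for the loss $\min(|\cdot|,T)$. The optimal risk for this loss is therefore at most $c^B$. Letting $T\to\infty$ proves (4.9).

Now let $\alpha<1$. Choose a radial Schwartz function $g$ whose Fourier transform takes values in $[0,1]$, equals 1 for $|\zeta|\le\alpha^2k_m$, and vanishes for $|\zeta|\ge\alpha k_m$. Then $\int g^2\le\alpha^m$, and integration against $g$ evaluates polynomials at the origin.

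Split data of intensity 2 into two independent halves. Compute $\hat V$ from the first half, and use the second to form
$$V^\sharp=\int g\hat V+\frac12\sum_ig(z_i)\Big[\operatorname{sign}(\tau_i+V(z_i))-\operatorname{sign}(\tau_i+\hat V(z_i))\Big].$$
Given $V$ and $\hat V$, Campbell's formula shows that $V^\sharp$ has mean $\int gV$ and variance $\int g^2|V-\hat V|$. Therefore $V(0)-V^\sharp$ is the sum of two terms:

- the centered normal variable $V(0)-\int gV$, whose variance is at most $\mu\{|\zeta|>\alpha^2k_m\}$;
- a remainder whose second moment is at most $\alpha^mc^B$, by (4.9).

Both bounds are uniform in $\kappa$. With (3.2) and (4.8), they give
$$2^{\gamma-1}c^B\le C_{s,\alpha}+(\alpha^mc^B)^{1/2}.$$
Hence $c^B$ is bounded in $m$, and the remainder tends to zero in mean square.

Finally, concavity of $\psi$ gives
$$C_\psi(2,\kappa)\le\int\psi\big(\operatorname{Prob}\{V(0)-V^\sharp\le u\}\big)\,du.$$
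Chebyshev's inequality supplies an integrable bound for the integrand, uniformly in $m$ and $\kappa$. By (3.2) and (4.8),
$$\limsup_{n\to\infty}c_\psi(n,s)\le\alpha^{-2s}v_s\int\psi(\Phi(u))\,du.$$
Letting $\alpha\uparrow1$ completes the proof. ∎

## 5. CONCLUDING REMARKS

The law $d/t$ extends to infinitely wide machines once $d$ is replaced by a universal multiple of $d(t)$. For a differentiable boundary, $d(t)$ counts the patches of the boundary that $t$ examples can resolve. The same quantity governs the classification errors, which gives the universality conjectured by Amari (1993) in this setting.

For a ReLU network, the depth and all the variances act only through the two numbers $k_1$ and $k_2$. For a threshold network, each additional layer halves the exponent. In the limit of Theorem 2, the ratios $\langle e\rangle/\langle e^*\rangle$ and $\langle e^B\rangle/\langle e^*\rangle$ are approximately $0.625$ and $0.442$ for every noninteger $s>1$. These are the constants of the large perceptron, obtained here without replicas.

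Our results are averages over a teacher drawn from the prior. The width tends to infinity before $t$ does, and in Theorem 2 the dimension tends to infinity last. We have not treated integer $s$, or smooth activations such as the hyperbolic tangent. We have no closed form for $c_\psi(n,s)$ at finite $n$. We expect the formula of Theorem 2 to hold for $s<1$ as well, but have not proved it.
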